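# Sharp Relative Loss Bounds on Individual Sequences for On-line Density Estimation with the Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line density estimation in which every prediction must be a member of a given exponential family. Azoury and Warmuth expressed the relative loss of their algorithms as a sum of divergences along the algorithm's own path. This sum can grow linearly with the number of trials, even when the examples are bounded and the best parameter is far from the boundary. We modify their update and prove a bound in which the path no longer appears. The loss relative to a parameter $\theta$ is at most $\sum_t Q_t(\theta)/(2t)$ plus an explicit remainder, where $Q_t(\theta)$ is the squared Mahalanobis distance of example $t$ from the mean under $\theta$. The bound holds for every regular family and every sequence. The remainder does not grow with the number of trials if the examples are bounded in mean square. A lower bound matches it up to an additive constant. We prove a corresponding bound for generalized linear regression with arbitrary bounded instances.

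## 1 Introduction

Suppose the mean of a unit-variance Gaussian is estimated on-line. In trial $t$ the learner commits to a mean $\mu_t$, sees the example $x_t$ and pays $(x_t-\mu_t)^2/2$. If $\mu_t$ is the average of the earlier examples, then the total loss exceeds that of the best fixed mean by about $\sum_t (x_t-\mu_t)^2/(2t)$. This excess is called the *relative loss*.

Azoury and Warmuth [AW99, Theorem 3.4] proved an exact identity of this kind for every exponential family. To turn it into a bound, one has to control the curvature of the family at every point the algorithm visits. They obtained logarithmic bounds for three families and treated the general case heuristically. The obstacle is real. For the Gamma family there are sequences of $T$ examples in $(0,1]$, with average close to $1/2$, on which their algorithms have relative loss of order $T$ (Section 3.4).

We show that only the curvature at the comparison parameter $\theta$ needs to enter the leading term. Let $\mu$ and $J(\theta)$ be the mean and the covariance matrix under $\theta$, and put
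$$Q_t(\theta)=(x_t-\mu)'J(\theta)^{-1}(x_t-\mu).$$
We give an algorithm whose loss relative to $\theta$ satisfies
$$R_T(\theta)\le\sum_{t=1}^T\frac{Q_t(\theta)}{2t}+O(1).\tag{1.1}$$
The algorithm is told neither $T$ nor any bound on the examples or on $\theta$. Theorem 3.4 gives the remainder explicitly for all sequences. It is bounded uniformly in $T$ when $\theta$ ranges over a compact set and the examples are bounded in mean square. Four further results accompany this bound.

- No algorithm that predicts inside the family can improve (1.1) by more than a constant, on average over any small neighborhood of comparison parameters (Theorem 5.1).
- On sequences that are bounded in mean square and keep the parameters of the Azoury–Warmuth algorithms in a compact set, our total loss exceeds theirs by at most a constant (Corollary 3.6). On other sequences it can be smaller by order $T$.
- For bounded examples we obtain a bound that does not depend on their order and has the optimal coefficient of $\ln T$ at each comparison parameter (Corollary 3.7).
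- A bound of the form (1.1) holds for generalized linear regression, with no assumption on how the instances are spread (Theorem 4.3).

### Overview of previous work

Worst-case bounds for particular families are well developed. Freund [Fre96] treated the Bernoulli family. Takimoto and Warmuth [TW00a] showed that the minimax relative loss for the unit-variance Gaussian with $|x_t|\le X$ is $\frac{X^2}{2}(\ln T-\ln\ln T+o(1))$. In [TW00b] they gave $O(\ln T)$ bounds for one-dimensional families. Dasgupta and Hsu [DH07] analyzed the running maximum likelihood estimate for Gaussians with unknown covariance, and observed that its relative loss can be linear. Kotłowski and Grünwald [KG11] analyzed the same estimate for general families under boundedness assumptions. The bounds $\frac d2\ln T+O(1)$ in [KGR10, KG11] use predictions outside the family, which are not allowed here.

The expression in (1.1) is familiar for random data. For i.i.d. examples with mean $\mu$ and covariance $\Sigma$, the expectation of $Q_t(\theta)$ is $\operatorname{tr}(J(\theta)^{-1}\Sigma)$, the penalty in Takeuchi's information criterion. In one dimension, Grünwald and de Rooij [GR05] showed that half of this ratio is the coefficient of $\ln T$ in the expected relative loss of the running average, under moment and growth conditions. Grünwald and Kotłowski [GK10] proved a matching first-order lower bound for all predictions inside a one-dimensional family. Our upper bound holds for each sequence. Both of our bounds hold in every dimension, and they agree up to an additive constant.

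The closest result for individual sequences is that of Moroshko and Crammer [MC14]. For the square loss they bound the on-line loss by a regularizer plus a slightly reweighted loss of the comparator. This is a bound of type (1.1) for the case of constant curvature. Our contribution concerns varying curvature, which is present in every non-quadratic case. Gao, He and Udell [GHU26] bound the regret for general smooth losses by gradient norms at the comparator. Those bounds involve global smoothness constants and do not yield the local coefficient in (1.1).

Several of our tools are borrowed. The update and Lemma 3.1 adapt equation (3.5) and Lemma 3.3 of [AW99]. Retaining a negative divergence term in order to move gradients to the comparator is an idea used in [YZZ24]. Expanding constraint sets are a standard device in stochastic approximation, and increasing weights appear in [LSB12]. Lemma 3.3 is a discrete form of Agmon's interpolation inequality. The lower bound uses the integration by parts behind the van Trees inequality [GL95].

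### Outline

Section 2 collects the facts we need about exponential families. Section 3 presents the algorithm, the main theorem, its consequences and examples. Section 4 treats regression. Section 5 proves the lower bound, and Section 6 states what remains open.

## 2 Exponential Families and Their Divergences

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $'$ for transposition. The family consists of the densities
$$P_G(x|\theta)=\exp(\theta\cdot x-G(\theta))P_0(x),\qquad \theta\in\Theta\subseteq\mathbf R^d .$$
We assume that it is *regular*, meaning that the natural parameter space $\Theta$ is open. We also use a minimal representation, so that no hyperplane carries the distributions.

The following facts are standard [BN78]. The set $\Theta$ is convex, $G$ is smooth, and the Hessian $J(\theta)$ of $G$ is positive definite. The gradient $g=\nabla G$ is a diffeomorphism onto the open convex set $g(\Theta)$. We write $\mu=g(\theta)$, $\mu_t=g(\theta_t)$, and so on. The convex conjugate $F$ of $G$ satisfies $F(\mu)=\theta\cdot\mu-G(\theta)$. Its gradient is $f=g^{-1}$, and its Hessian at $\mu$ is $J(\theta)^{-1}$.

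### 2.1 Properties of Bregman Divergences

For a differentiable convex function $U$ let
$$\Delta_U(\tilde\theta,\theta)=U(\tilde\theta)-U(\theta)-(\tilde\theta-\theta)\cdot\nabla U(\theta).$$

1. $\Delta_G(\tilde\theta,\theta)=\frac12(\tilde\theta-\theta)'J(\xi)(\tilde\theta-\theta)$ for some $\xi$ on the segment from $\theta$ to $\tilde\theta$. The analogous formula holds for $F$.
2. Adding an affine function to $U$ leaves $\Delta_U$ unchanged.
3. If $\theta^*$ minimizes $U$ over a convex set containing $\theta$, then $\nabla U(\theta^*)\cdot(\theta-\theta^*)\ge0$. Hence $U(\theta)-U(\theta^*)\ge\Delta_U(\theta,\theta^*)$.
4. $\Delta_G(\tilde\theta,\theta)=\Delta_F(\mu,\tilde\mu)$.

### 2.2 Exhausting the Parameter Space

We fix a number $\lambda\ge1$ and nonempty compact convex sets $\Theta_1\subseteq\Theta_2\subseteq\cdots\subset\Theta$ with two properties. First, every compact subset of $\Theta$ lies in some $\Theta_t$. Second, with $\lambda_t=\lambda t^{1/72}$, all $\theta,\tilde\theta\in\Theta_t$ satisfy
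$$|\theta|\le\lambda_t,\quad |g(\theta)|\le\lambda_t,\quad \lambda_t^{-1}I\preceq J(\theta)\preceq\lambda_tI,\quad \|J(\theta)^{-1}-J(\tilde\theta)^{-1}\|\le\lambda_t|\theta-\tilde\theta|.\tag{2.1}$$

Such a choice exists for every regular family. The sets
$$K_j=\{\theta:|\theta|\le j,\ \operatorname{dist}(\theta,\mathbf R^d\setminus\Theta)\ge1/j\}$$
are compact and convex, and every compact subset of $\Theta$ lies in one of them. Pick a nonempty $K_{j_0}$ and choose $\lambda$ so that this set satisfies (2.1) with $t=1$. Let $\Theta_t$ be the largest $K_j$ with $j_0\le j<j_0+t$ that satisfies (2.1). Each $K_j$ eventually qualifies, because $G$ is smooth and $\lambda_t\to\infty$.

## 3 Density Estimation with an Arbitrary Exponential Family

The term $-\ln P_0(x_t)$ of the log loss cancels in all comparisons. We therefore define
$$L_t(\theta)=G(\theta)-\theta\cdot x_t,\qquad R_T(\theta)=\sum_{t=1}^T\big(L_t(\theta_t)-L_t(\theta)\big),$$
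where $\theta_t$ is chosen before $x_t$ is seen. The examples are arbitrary points of $\mathbf R^d$. In [AW99] the comparator also pays a nonnegative penalty, so an upper bound on $R_T$ at their off-line parameter bounds their relative loss as well.

**Discounted algorithm.** Start with any $\theta_1\in\Theta_1$ and with $n_1=1$. After trial $t$ set
$$\theta_{t+1}=\operatorname*{argmin}_{\theta\in\Theta_t}U_t(\theta),\qquad U_t(\theta)=n_t\Delta_G(\theta,\theta_t)+L_t(\theta),\tag{3.1}$$
$$n_{t+1}=n_t+1-\epsilon_t,\qquad \epsilon_t=\tfrac12t^{-1/8}.\tag{3.2}$$

When the constraint is inactive, (3.1) is the averaging step $\mu_{t+1}=(n_t\mu_t+x_t)/(n_t+1)$. The algorithms of [AW99] have no constraint and have $\epsilon_t=0$. With $\epsilon_t>0$ the past is forgotten very slowly. Since $0\le t-n_t\le\min(t/2,\frac47t^{7/8})$, we have
$$\frac t2\le n_t\le t,\qquad \frac1{2(n_t+1)}\le\frac1{2t}+t^{-9/8}.\tag{3.3}$$
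Thus forgetting changes the learning rate by a summable amount. In return it produces a negative term whenever the algorithm is away from the comparator.

We use the notation
$$a_t=1+|x_t|,\qquad M_T=\sum_{t=1}^Ta_t^2\,t^{-9/8}\ge1,\qquad s_t=U_t(\theta_t)-U_t(\theta_{t+1}).$$
Both $\theta_t$ and $\theta_{t+1}$ lie in $\Theta_t$, so $s_t\ge0$. For a comparator $\theta$ we put $\rho_t=|\theta_t-\theta|$.

**Lemma 3.1** *For $\theta\in\Theta_t$,*
$$L_t(\theta_t)-L_t(\theta)\le n_t\Delta_G(\theta,\theta_t)-n_{t+1}\Delta_G(\theta,\theta_{t+1})-\epsilon_t\Delta_G(\theta,\theta_{t+1})+s_t .$$

**Proof:** The function $U_t-(n_t+1)G$ is affine. Properties 2 and 3 give
$$U_t(\theta)\ge U_t(\theta_{t+1})+(n_t+1)\Delta_G(\theta,\theta_{t+1}).$$
Substitute $U_t(\theta_{t+1})=L_t(\theta_t)-s_t$ and $n_t+1=n_{t+1}+\epsilon_t$. □

The next lemma replaces the curvature at the algorithm's parameter by the curvature at the comparator.

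**Lemma 3.2** *We have $|\theta_{t+1}-\theta_t|\le4\lambda_t^2a_t/t$. Moreover, for $\theta\in\Theta_t$,*
$$s_t\le\frac{Q_t(\theta)}{2(n_t+1)}+\frac{3\lambda_t^3a_t^2}{t}\max(\rho_t,\rho_{t+1}).$$

**Proof:** Let $\delta=\theta_{t+1}-\theta_t$. Since $\nabla U_t(\theta_t)=\mu_t-x_t$, Property 1 gives
$$0\le s_t=\delta\cdot(x_t-\mu_t)-\tfrac12(n_t+1)\,\delta'J(\xi)\delta\tag{3.4}$$
for some $\xi$ between $\theta_t$ and $\theta_{t+1}$. By (2.1), $|x_t-\mu_t|\le\lambda_ta_t$ and $J(\xi)\succeq\lambda_t^{-1}I$. Hence $|\delta|\le2\lambda_t^2a_t/(n_t+1)$, which proves the first claim.

Maximizing the quadratic in (3.4) over $\delta$, with $\xi$ held fixed, gives
$$2(n_t+1)s_t\le(x_t-\mu_t)'J(\xi)^{-1}(x_t-\mu_t).$$
The right side minus $Q_t(\theta)$ equals
$$(x_t-\mu_t)'\big(J(\xi)^{-1}-J(\theta)^{-1}\big)(x_t-\mu_t)+(\mu-\mu_t)'J(\theta)^{-1}(2x_t-\mu_t-\mu).$$
We have $|\xi-\theta|\le\max(\rho_t,\rho_{t+1})$ and $|\mu-\mu_t|\le\lambda_t\rho_t$. By (2.1) the two terms are at most $\lambda_t^3a_t^2\max(\rho_t,\rho_{t+1})$ and $2\lambda_t^3a_t\rho_t$. Finally, $2(n_t+1)\ge t$. □

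Now fix $\tau\ge1$ and $\theta\in\Theta_\tau$. The negative terms of Lemma 3.1 add up to
$$N=\sum_{t=\tau}^T\epsilon_t\Delta_G(\theta,\theta_{t+1})\ \ge\ \sum_{t=\tau}^T\frac{t^{-1/8}\rho_{t+1}^2}{4\lambda_t},\tag{3.5}$$
where $N=0$ if $T<\tau$. When $a_t$ is large, the error in Lemma 3.2 can exceed the negative term of the same trial. However, the parameter moves slowly on average, so a large value of $\rho_t$ persists for many trials and forces $N$ to be large.

**Lemma 3.3** *For $\tau\le t\le T+1$ we have $\rho_t\le\bar\rho\,t^{-1/6}$, where*
$$\bar\rho=2\lambda\tau^{1/5}+5\lambda^{5/4}(NM_T)^{1/4}.$$

**Proof:** Let $\tau\le q\le T$. We have $\rho_{q+1}\le2\lambda_q$ and
$$\rho_{q+1}^2-\rho_q^2\le2\rho_{q+1}(\rho_{q+1}-\rho_q)\le2\rho_{q+1}|\theta_{q+1}-\theta_q|.$$
With Lemma 3.2 this gives
$$(q+1)^{1/3}\rho_{q+1}^2-q^{1/3}\rho_q^2\le\tfrac13q^{-2/3}\rho_{q+1}^2+8\lambda_q^2a_qq^{-2/3}\rho_{q+1}\le9\lambda_q^2a_qq^{-2/3}\rho_{q+1}.$$
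Sum over $\tau\le q<t$ and apply the Cauchy–Schwarz inequality together with (3.5):
$$t^{1/3}\rho_t^2\le4\tau^{1/3}\lambda_\tau^2+18\sqrt N\Big(\sum_{q\le T}\lambda_q^5a_q^2q^{-29/24}\Big)^{1/2}\le4\lambda^2\tau^{2/5}+18\lambda^{5/2}\sqrt{NM_T}.$$
The last step uses $\frac13+\frac1{36}\le\frac25$ and $\frac{29}{24}-\frac5{72}\ge\frac98$. Taking square roots proves the lemma. □

These three lemmas yield the main result.

**Theorem 3.4** *For every regular exponential family, all $T,\tau\ge1$, every sequence $x_1,\dots,x_T\in\mathbf R^d$ and every $\theta\in\Theta_\tau$, the discounted algorithm satisfies*
$$R_T(\theta)\le\sum_{t=1}^T\frac{Q_t(\theta)}{2t}+11\lambda^4\tau^{7/6}M_T+23\lambda^6M_T^{5/3}.$$
*The inequality remains true if $N/2$ is subtracted from the right side.*

**Proof:** For $t<\tau$, convexity gives
$$L_t(\theta_t)-L_t(\theta)\le(\mu_t-x_t)\cdot(\theta_t-\theta)\le2\lambda_\tau^2a_t.$$
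These trials contribute at most $2\lambda_\tau^2\tau^{9/8}M_T\le2\lambda^2\tau^{7/6}M_T$. This settles the case $T<\tau$.

For $T\ge\tau$ we sum Lemma 3.1 over $\tau\le t\le T$. These trials contribute at most
$$n_\tau\Delta_G(\theta,\theta_\tau)+\sum_{t=\tau}^Ts_t-N,$$
and the first term is at most $2\tau\lambda_\tau^3\le2\lambda^3\tau^{7/6}$. Note that $0\le Q_t(\theta)\le\lambda_\tau^3a_t^2$ and $\lambda_t^3t^{-7/6}=\lambda^3t^{-9/8}$. Hence Lemmas 3.2 and 3.3 and inequality (3.3) give
$$\sum_{t=\tau}^Ts_t\le\sum_{t=1}^T\frac{Q_t(\theta)}{2t}+\lambda_\tau^3M_T+3\lambda^3\bar\rho M_T .$$
The last term equals $6\lambda^4\tau^{1/5}M_T+bN^{1/4}$, where $b=15\lambda^{17/4}M_T^{5/4}$. Maximizing over $N\ge0$ shows that
$$bN^{1/4}-N/2\le\tfrac34\,2^{-1/3}b^{4/3}\le23\lambda^6M_T^{5/3}.$$
The four remaining error terms add up to at most $(2+2+1+6)\lambda^4\tau^{7/6}M_T$. □

We call a sequence *$B$-bounded* if $\sum_{q\le t}a_q^2\le Bt$ for all $t\le T$. This allows single examples of size about $\sqrt t$. Summation by parts shows that
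$$\sum_{q\le t}a_q^2\phi(q)\le B\sum_{q\le t}\phi(q)\quad\text{for every nonincreasing }\phi\ge0.\tag{3.6}$$
In particular $M_T\le9B$, and (1.1) follows.

For such sequences the term $N$ can be replaced by a quantity that depends only on the data and the comparator. Let $\bar x_t$ be the average of the first $t$ examples, and put
$$D=\max_{t\le T}\,t^{1/8}|\bar x_t-\mu| .$$
From now on $c$ denotes a positive constant whose value may change between occurrences. It may depend on the family, the sets $\Theta_t$ and the objects fixed in the statement at hand. It never depends on $T$, on the sequence, or on the comparator within the stated set.

**Lemma 3.5** *Fix $B$ and a compact set $C\subset\Theta$. For all $B$-bounded sequences and all $\theta\in C$,*
$$R_T(\theta)\le\sum_{t=1}^T\frac{Q_t(\theta)}{2t}-\frac{D^4}{c}+c .$$

**Proof:** Choose $r>0$ and $\tau$ such that $\Theta_\tau$ contains the $r$-neighborhood of $C$. We have $2\le\bar\rho\le c(1+N)^{1/4}$. By Theorem 3.4 it therefore suffices to prove $|\bar x_t-\mu|\le c\bar\rho t^{-1/8}$. For $t<\tau$ this follows from $|\bar x_t|\le B$.

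For $\tau\le q\le T$ let
$$e_q=\nabla U_q(\theta_{q+1})=(n_q+1)(\mu_{q+1}-\mu_q)+\mu_q-x_q .$$
Lemma 3.2 gives $|e_q|\le9\lambda_q^3a_q$. If $\rho_{q+1}<r$, then $\theta_{q+1}$ is an interior point of $\Theta_q$, and $e_q=0$. So in all cases $|e_q|\le9\lambda_q^3a_q\rho_{q+1}/r$.

The definition of $e_q$ can be rewritten as
$$x_q-\mu=n_{q+1}(\mu_{q+1}-\mu)-n_q(\mu_q-\mu)+\epsilon_q(\mu_{q+1}-\mu)-e_q .$$
We sum over $\tau\le q\le t$ and note that the earlier examples contribute at most $c$. Lemma 3.3 and (3.6) give
$$t|\bar x_t-\mu|\le c+(t+1)\lambda_t\rho_{t+1}+c\sum_{q=\tau}^t\lambda_q^3a_q\rho_{q+1}\le c\bar\rho\Big(t^{7/8}+\sum_{q\le t}a_qq^{-1/8}\Big)\le c\bar\rho\,t^{7/8}.\qquad□$$

### 3.1 Comparison with the Undiscounted Algorithms

The incremental off-line algorithm and the forward algorithm of [AW99] both predict with
$$\tilde\mu_{t+1}=\frac{\alpha\tilde\mu_1+\sum_{q\le t}x_q}{\alpha+t}.$$
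They differ in the weight $\alpha$ of the initial parameter, which we take to be positive. Theorem 3.4 of [AW99], applied with $\eta_1^{-1}=\eta_B^{-1}=\alpha$, states that
$$\sum_{t=1}^T\big(L_t(\tilde\theta_t)-L_t(\tilde\theta_{T+1})\big)=\alpha\Delta_G(\tilde\theta_{T+1},\tilde\theta_1)+\sum_{t=1}^T(\alpha+t)\Delta_F(\tilde\mu_{t+1},\tilde\mu_t).\tag{3.7}$$

**Corollary 3.6** *Fix $\alpha$, $B$ and a compact set $C\subset\Theta$. On every $B$-bounded sequence for which $\tilde\theta_1,\dots,\tilde\theta_{T+1}\in C$,*
$$\sum_{t=1}^TL_t(\theta_t)\le\sum_{t=1}^TL_t(\tilde\theta_t)+c .$$

**Proof:** Take $\theta=\tilde\theta_{T+1}$. By Property 1, the $t$-th term of the last sum in (3.7) equals
$$\frac{(x_t-\tilde\mu_t)'\nabla^2F(\zeta_t)(x_t-\tilde\mu_t)}{2(\alpha+t)}$$
for some $\zeta_t$ between $\tilde\mu_t$ and $\tilde\mu_{t+1}$. By the definition of $D$, both $\tilde\mu_t$ and $\zeta_t$ are within $c(1+D)t^{-1/8}$ of $\mu$. The Hessian $\nabla^2F$ is bounded and Lipschitz on the convex hull of $g(C)$. So this term is at least
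$$\frac{Q_t(\theta)}{2t}-c(1+D)a_t^2t^{-9/8}.$$
Thus (3.7) is at least $\sum_tQ_t(\theta)/(2t)-c(1+D)$. By Lemma 3.5 the difference of the total losses is at most $c(1+D)-D^4/c$, which is bounded above. □

### 3.2 Bounds That Do Not Depend on the Order

For a compact set $K\subset\mathbf R^d$ of examples define
$$\kappa(\theta)=\sup_P\operatorname{tr}\big(J(\theta)^{-1}\operatorname{Cov}P\big),$$
where $P$ ranges over the finitely supported distributions on $K$ with mean $\mu=g(\theta)$. The set $K$ may meet the boundary of $g(\Theta)$, and the algorithm does not know it.

**Corollary 3.7** *Fix $K$ and a compact set $C\subset\Theta$ such that $g(C)$ lies in the interior of the convex hull of $K$. For all sequences in $K$ and all $\theta\in C$,*
$$R_T(\theta)\le\tfrac12\kappa(\theta)\ln T+c .$$

**Proof:** Fix $\theta$. For $m$ in the convex hull of $K$, let $\psi(m)$ be the supremum of $E_P[(x-\mu)'J(\theta)^{-1}(x-\mu)]$ over the finitely supported $P$ on $K$ with mean $m$. Then $\psi$ is concave, $0\le\psi\le c$, and $\psi(\mu)=\kappa(\theta)$.

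The domain of $\psi$ contains a ball of fixed radius around $\mu$. So $\psi$ has a supergradient $\ell$ at $\mu$ with $|\ell|\le c$, and
$$Q_t(\theta)\le\psi(x_t)\le\kappa(\theta)+\ell\cdot(x_t-\mu).$$
Summation by parts gives
$$\Big|\sum_{t=1}^T\frac{x_t-\mu}{t}\Big|=\Big|\bar x_T-\mu+\sum_{t<T}\frac{\bar x_t-\mu}{t+1}\Big|\le10D .$$
Now apply Lemma 3.5 and note that $cD-D^4/c$ is bounded above. □

### 3.3 Density Estimation with a Gaussian

For unit variance we have $Q_t(\theta)=|x_t-\mu|^2$. If $|x_t|\le X$ and $|\mu|<X$, then $\kappa(\theta)=X^2-|\mu|^2$. The coefficient $X^2/2$ of $\ln T$ in [AW99, TW00a] is thus replaced by $(X^2-|\mu|^2)/2$.

The undiscounted algorithms do not satisfy Corollary 3.7 even in this case. Let the examples alternate between $+1$ and $-1$ for $T/2$ trials and equal $+1$ afterwards. Then $\tilde\mu_t=O(1/t)$ in the first half, so (3.7) is at least $\frac12\ln T-O(1)$. On the other hand $\tilde\mu_{T+1}=\frac12+O(1/T)$, and the bound of the corollary is $\frac38\ln T+O(1)$.

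Now let both the mean $m$ and the covariance $S$ of observations $y_t\in\mathbf R^k$ be unknown. The example $x_t$ consists of the entries of $y_t$ and the distinct entries of $y_ty_t'$. Put $u_t=S^{-1/2}(y_t-m)$. The quantity $Q_t$ is the squared norm of the score in the inverse Fisher information, so it can be computed in the parameters $(m,S)$:
$$Q_t=|u_t|^2+\tfrac12\operatorname{tr}\big((u_tu_t'-I)^2\big)=\tfrac12(|u_t|^4+k).$$
On every sequence with bounded empirical fourth moments we obtain
$$R_T(m,S)\le\sum_{t=1}^T\frac{|u_t|^4+k}{4t}+O(1).$$
The running sample covariances, which govern the bounds in [DH07], may be singular for arbitrarily long.

### 3.4 Density Estimation with a Gamma

With the shape parameter scaled out as in [AW99], we have $G(\theta)=-\ln(-\theta)$, $\mu=-1/\theta$ and $J(\theta)=\mu^2$. Thus $Q_t(\theta)=(x_t/\mu-1)^2$. For examples in $(0,X]$, Corollary 3.7 with $K=[0,X]$ gives
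$$R_T(\theta)\le\frac{X-\mu}{2\mu}\ln T+O(1),\tag{3.8}$$
uniformly for $\mu$ in compact subsets of $(0,X)$. The bound in [AW99] is $(X/Z)^2\,O(\log T)$, where $Z$ is a lower bound on the examples and the initial mean. No such lower bound enters (3.8).

The undiscounted algorithms cannot do without it. Let $T=2m$, and let $x_t=1/T$ for $t\le m$ and $x_t=1$ afterwards. As $T\to\infty$,
$$\frac{\tilde\mu_{m+2}}{\tilde\mu_{m+1}}\to\frac{\alpha\tilde\mu_1+3/2}{\alpha\tilde\mu_1+1/2}>1 .$$
Since $\Delta_F(u,v)=u/v-1-\ln(u/v)$, the single term $t=m+1$ of (3.7) is of order $T$. Yet $\tilde\mu_{T+1}=\frac12+O(1/T)$. Against the same comparator, the discounted algorithm therefore has relative loss at most $\frac12\ln T+O(1)$.

## 4 Generalized Linear Regression

In this section $G$ is the cumulant function of a one-dimensional regular family. The learner chooses $\theta_t$ from a given compact convex set $C\subset\mathbf R^d$. It then receives an instance $z_t\in\mathbf R^d$ and a label $y_t$, and its loss is
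$$L_t(\theta)=G(\theta\cdot z_t)-y_t\,\theta\cdot z_t .$$
We assume that $|z_t|\le1$ and $|y_t|\le Y$, and that $\theta\cdot z_t$ lies in a fixed compact interval $\mathcal I\subset\Theta$ for all $\theta\in C$. The constants $c$ may depend on $G,C,\mathcal I,Y$ and $d$. Linear, logistic and Poisson regression with bounded labels are all covered.

Bounds of order $\ln T$ follow here from [HAK07], with a coefficient governed by the worst curvature on $C$. We prove the analogue of (1.1). The role of $tJ(\theta)$ is played by
$$H_t(\theta)=I+\sum_{q=1}^tJ(\theta\cdot z_q)z_qz_q' .$$

A new direction can appear at any time, so the discount must now depend on the instances. To represent the identity matrix we introduce dummy indices $q=1-d,\dots,0$. For these, the $z_q$ are the coordinate vectors and $\gamma_q=w_q=1$. For $q\ge1$ put $\gamma_q=J(\theta_q\cdot z_q)$. Sums over $q\le t$ include the dummy indices. Define
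$$A_t=\sum_{q\le t}\gamma_qz_qz_q',\qquad h_t=z_t'A_t^{-1}z_t,\qquad \omega_{q,t}=(z_q'A_t^{-1}z_t)^2,\qquad \nu_t=h_t^{3/2}+\sum_{q=1}^t\omega_{q,t}\sqrt{h_q}.$$
Note that $1/c\le\gamma_q\le c$ and $h_t\le1$.

**Weighted algorithm.** Put $w_1=1$ and $w_{t+1}=w_t+\nu_t$. For $t\ge0$ choose
$$\theta_{t+1}=\operatorname*{argmin}_{\theta\in C}\Phi_t(\theta),\qquad \Phi_t(\theta)=\tfrac12|\theta|^2+\sum_{q=1}^tw_qL_q(\theta).$$

We first show that the weights stay bounded. The counting step in the proof is the familiar elliptical potential argument [LS20, Chapter 19].

**Lemma 4.1** *We have $\sum_{t\ge q}\omega_{q,t}\le ch_q$ for $q\ge1$, and*
$$\sum_{t\ge1}\nu_t\le c,\qquad \sum_{t\ge1}\sum_{q\le t}\omega_{q,t}(w_t-w_q)\le c .$$

**Proof:** The Sherman–Morrison formula gives $A_{t-1}^{-1}-A_t^{-1}\succeq\gamma_tA_t^{-1}z_tz_t'A_t^{-1}$. Telescoping yields
$$\sum_{t>s}\omega_{q,t}\le c\,z_q'A_s^{-1}z_q .\tag{4.1}$$
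The first claim follows by taking $s=q$, since $\omega_{q,q}=h_q^2\le h_q$. It implies $\sum_t\nu_t\le c\sum_th_t^{3/2}$.

Take any $j$ trials $t_1<\dots<t_j$ and put $V_i=I+\sum_{l=1}^iz_{t_l}z_{t_l}'$. Since $A_{t_i}\succeq V_i/c$,
$$h_{t_i}\le c\,z_{t_i}'V_i^{-1}z_{t_i}=c\Big(1-\frac{\det V_{i-1}}{\det V_i}\Big)\le c\ln\frac{\det V_i}{\det V_{i-1}} .$$
So any $j$ of the numbers $h_t$ have sum at most $c\ln(1+j)$. The $j$-th largest is therefore at most $c\ln(1+j)/j$. Hence $\sum_th_t^{3/2}\le c$, which proves the second claim.

For the third claim write $w_t-w_q=\sum_{\max(q,1)\le s<t}\nu_s$. By (4.1) the double sum is at most
$$c\sum_{s\ge1}\nu_s\sum_{q\le s}z_q'A_s^{-1}z_q .$$
This is bounded, because $\sum_{q\le s}\gamma_qz_q'A_s^{-1}z_q=d$. □

**Lemma 4.2** *Let $\tilde H=\sum_{q\le t}b_qz_qz_q'$, where the $b_q$ lie between two fixed positive constants. Then*
$$|z_t'\tilde H^{-1}z_t-h_t|\le c\sum_{q\le t}\omega_{q,t}|b_q-\gamma_q| .$$

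**Proof:** Put $v=A_t^{-1}z_t$ and $p=(A_t-\tilde H)v=\sum_q(\gamma_q-b_q)(z_q\cdot v)z_q$. From $z_t=\tilde Hv+p$ we get
$$z_t'\tilde H^{-1}z_t=h_t+v\cdot p+p'\tilde H^{-1}p .$$
Here $v\cdot p=\sum_q(\gamma_q-b_q)\omega_{q,t}$. By the Cauchy–Schwarz inequality, every vector $u$ satisfies
$$(p\cdot u)^2\le(u'\tilde Hu)\sum_q(\gamma_q-b_q)^2\omega_{q,t}/b_q .$$
Taking $u=\tilde H^{-1}p$ gives $0\le p'\tilde H^{-1}p\le c\sum_q|\gamma_q-b_q|\omega_{q,t}$. □

**Theorem 4.3** *For all $T$, all sequences as above and all $\theta\in C$, the weighted algorithm satisfies*
$$R_T(\theta)\le\frac12\sum_{t=1}^T\big(y_t-g(\theta\cdot z_t)\big)^2\,z_t'H_t(\theta)^{-1}z_t+c .$$

**Proof:** Write $|u|_t=(u'A_tu)^{1/2}$. In this proof let $\rho_t=|\theta_{t+1}-\theta|_t$ and $\Gamma_t(\cdot)=\Phi_t(\cdot)-\Phi_t(\theta_{t+1})$. The Hessian of $\Phi_t$ is at least $A_t/c$ on $C$, so Property 3 gives $\Gamma_t(\theta)\ge\rho_t^2/c$. By the definitions,
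$$w_t\big(L_t(\theta_t)-L_t(\theta)\big)=\Gamma_t(\theta_t)+\Gamma_{t-1}(\theta)-\Gamma_t(\theta).$$
Lemma 4.1 gives $1\le w_t\le c$, and hence $1/w_t-1/w_{t+1}\ge\nu_t/c$. Dividing by $w_t$ and summing by parts, we find
$$R_T(\theta)\le c+\sum_{t=1}^T\frac{\Gamma_t(\theta_t)}{w_t}-\frac1c\sum_{t=1}^T\nu_t\rho_t^2 .\tag{4.2}$$

Let $\delta=\theta_{t+1}-\theta_t$ and $\hat r_t=y_t-g(\theta_t\cdot z_t)$. Property 3 gives $\nabla\Phi_{t-1}(\theta_t)\cdot\delta\ge0$. By Taylor's theorem there is a point $\xi_t$ between $\theta_t$ and $\theta_{t+1}$ such that, with $\tilde H_t=\nabla^2\Phi_t(\xi_t)/w_t$,
$$0\le\frac{\Gamma_t(\theta_t)}{w_t}\le\hat r_t\,z_t\cdot\delta-\tfrac12\delta'\tilde H_t\delta\le\tfrac12\hat r_t^2\,z_t'\tilde H_t^{-1}z_t .\tag{4.3}$$
Since $\tilde H_t\succeq A_t/c$ and $|\hat r_t|\le c$, the first two inequalities imply $|\delta|_t\le c\sqrt{h_t}\le c$. For $1\le q\le t$ we also have $z_q'A_t^{-1}z_q\le h_q$. Therefore
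$$|z_q\cdot(\xi_t-\theta)|\le c\sqrt{h_q}\,(1+\rho_t),\qquad |z_q\cdot(\theta_q-\theta)|\le c\sqrt{h_q}\,(1+\rho_q).\tag{4.4}$$

We apply Lemma 4.2 to $\tilde H_t$ and to $H_t(\theta)$. For $q\ge1$ their coefficients are $(w_q/w_t)J(\xi_t\cdot z_q)$ and $J(\theta\cdot z_q)$. For dummy indices they are $1/w_t$ and $1$. Since $J$ is Lipschitz on $\mathcal I$, (4.4) gives
$$|z_t'\tilde H_t^{-1}z_t-z_t'H_t(\theta)^{-1}z_t|\le c\sum_{q=1}^t\omega_{q,t}\sqrt{h_q}\,(1+\rho_t+\rho_q)+c\sum_{q\le t}\omega_{q,t}(w_t-w_q).$$
With $r_t=y_t-g(\theta\cdot z_t)$, (4.4) also gives
$$|\hat r_t^2-r_t^2|\;z_t'\tilde H_t^{-1}z_t\le c\,h_t^{3/2}(1+\rho_t).$$
Insert both estimates into (4.3) and sum over $t$. Using all three parts of Lemma 4.1 we obtain
$$\sum_{t=1}^T\frac{\Gamma_t(\theta_t)}{w_t}\le\frac12\sum_{t=1}^Tr_t^2\,z_t'H_t(\theta)^{-1}z_t+c\sum_{t=1}^T\nu_t\rho_t+c .$$
The theorem now follows from (4.2), because $c\rho_t-\rho_t^2/c$ is bounded above and $\sum_t\nu_t\le c$. □

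As an illustration, suppose that, given the past and $z_t$, the label has mean $g(\theta\cdot z_t)$ and variance $J(\theta\cdot z_t)$. Then Theorem 4.3 gives
$$E\,R_T(\theta)\le\tfrac12E\ln\det H_T(\theta)+c\le\tfrac d2\ln T+c,$$
even if the instances are chosen adaptively by an adversary.

## 5 A Matching Lower Bound

We return to density estimation. No bound can be optimal on each sequence separately, since an algorithm may be tailored to one sequence. We show that (1.1) is optimal on average over arbitrarily small families of sources.

Let $P$ be any finitely supported distribution with nonsingular covariance and with mean $\mu_0\in g(\Theta)$. For $\mu$ near $\mu_0$, let $P_\mu$ be the exponential tilt of $P$ with mean $\mu$, and let $\Sigma(\mu)$ be its covariance. These depend smoothly on $\mu$, and
$$\nabla_\mu\ln P_\mu(x)=\Sigma(\mu)^{-1}(x-\mu).\tag{5.1}$$
Let $\mathcal B\subset g(\Theta)$ be a closed ball around $\mu_0$, of any radius $r>0$ small enough that $P_\mu$ is defined on a neighborhood of $\mathcal B$. Draw $\mu$ from the density $\pi(\mu)\propto(r^2-|\mu-\mu_0|^2)^4$ on $\mathcal B$. Put $\theta=f(\mu)$ and draw the examples independently from $P_\mu$.

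**Theorem 5.1** *There is a constant $c$, depending only on $G$, $P$ and $r$, such that for every $T$ and every deterministic algorithm with predictions in $\Theta$,*
$$E\,R_T(\theta)\ge E\sum_{t=1}^T\frac{Q_t(\theta)}{2t}-c .$$
*The algorithm may know $T$, $P$ and $r$.*

**Proof:** Put $\bar\kappa=E\operatorname{tr}(J(\theta)^{-1}\Sigma(\mu))$, which equals $E\,Q_t(\theta)$ for each $t$. Given $\mu$ and the past, the expectation of $L_t(\theta_t)-L_t(\theta)$ is $\Delta_G(\theta_t,\theta)\ge0$. So it suffices to prove, for $t=n+1\ge2$, that
$$E\,\Delta_G(\theta_t,\theta)\ge\frac{\bar\kappa}{2n}-cn^{-3/2}.\tag{5.2}$$

Let $\hat\mu$ minimize $\Delta_F(\cdot,\mu_t)$ over $\mathcal B$, and put $\hat\theta=f(\hat\mu)$. This is a function of $x_1,\dots,x_n$ alone. Properties 2–4 give $\Delta_G(\theta_t,\theta)\ge\Delta_G(\hat\theta,\theta)$. We claim that every $v\in\mathbf R^d$ satisfies
$$\Delta_G(\hat\theta,\theta)\ge(\hat\theta-\theta)\cdot v-\tfrac12v'J(\theta)^{-1}v-c|v|^3 .\tag{5.3}$$
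Choose $r_0>0$ such that the closed $r_0$-neighborhood of $\mathcal B$ lies in $g(\Theta)$. For $|v|\le r_0$, Fenchel's inequality $G(\hat\theta)\ge\hat\theta\cdot(\mu+v)-F(\mu+v)$ gives
$$\Delta_G(\hat\theta,\theta)\ge\hat\theta\cdot v-F(\mu+v)+F(\mu),$$
and (5.3) follows by expanding $F$ around $\mu$. For $|v|>r_0$ the right side of (5.3) is negative once $c$ is large, because $|\hat\theta-\theta|$ is bounded.

We apply (5.3) with
$$v=\bar x_n-\mu+\frac{b(\mu)}n,\qquad b_i=\frac1\pi\sum_j\frac{\partial}{\partial\mu_j}(\Sigma_{ij}\pi).$$
Let $p=\pi(\mu)\prod_{q=1}^nP_\mu(x_q)$ be the joint density. By (5.1),
$$n\,p\,v_i=\sum_j\frac{\partial}{\partial\mu_j}(\Sigma_{ij}\,p).$$
Now integrate by parts in $\mu$. The density $\pi$ vanishes on the boundary of $\mathcal B$, the vector $\hat\theta$ does not depend on $\mu$, and the Jacobian of $\theta=f(\mu)$ is $J(\theta)^{-1}$. Hence
$$E\,(\hat\theta-\theta)\cdot v=\bar\kappa/n .$$

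Since $|b|\le c/(r^2-|\mu-\mu_0|^2)$, we have $E|b|^3<\infty$. Given $\mu$, the vector $\bar x_n-\mu$ is an average of $n$ independent, bounded, centered vectors with covariance $\Sigma(\mu)$. Therefore
$$E\,v'J(\theta)^{-1}v\le\frac{\bar\kappa}n+\frac c{n^2},\qquad E|v|^3\le cn^{-3/2}.$$
Taking expectations in (5.3) proves (5.2). □

In this construction the examples are bounded and the comparators lie in a compact set. Theorem 3.4 therefore applies with a bounded remainder, and the two theorems differ by an additive constant.

The coefficient in Corollary 3.7 is optimal as well. Let $g(\theta_0)$ be an interior point of the convex hull of $K$. Choose $P$ on $K$ that nearly attains $\kappa(\theta_0)$. Its covariance can be made nonsingular by mixing in a small multiple of a nondegenerate distribution with the same mean. As $r\to0$, the number $\bar\kappa$ tends to $\operatorname{tr}(J(\theta_0)^{-1}\operatorname{Cov}P)$. Thus every algorithm and every neighborhood $\mathcal U$ of $\theta_0$ satisfy
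$$\liminf_{T\to\infty}\frac1{\ln T}\ \sup_{x_1,\dots,x_T\in K}\ \sup_{\theta\in\mathcal U}R_T(\theta)\ge\frac{\kappa(\theta_0)}2 .$$

## 6 Conclusion

A slight discount of the past, together with slowly expanding constraints, turns the path-dependent identity of Azoury and Warmuth into a bound that depends only on the examples and the comparator. The bound holds for every regular exponential family, and it is optimal up to an additive constant in the sense of Theorem 5.1.

The additive term is not uniform over the whole parameter space, and we have not optimized its exponents. When the comparator approaches the boundary as $T$ grows, bounds designed for one family, such as the Bernoulli bound of [Fre96], can be stronger. At the single worst Gaussian comparator $\mu=0$, the guarantee of the minimax strategy of [TW00a], which knows $T$, is smaller than ours by a term of order $\ln\ln T$. The best possible dependence of the remainder on the comparator and on $M_T$ remains open. So does the extension of Theorem 4.3 to labels that are bounded only in mean square.
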